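# Two Tilts: A Static Proof that Dataset Refinement Contracts KL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theoretical result of *Ambient Dataloops* says that noising a distribution, then denoising it with a learned score, contracts its KL divergence to the target. The rate is dimension-free, and the score error enters additively. We give a short proof in which the contraction comes from two exponential tilts and a single application of the log-Sobolev inequality. No divergence is differentiated along a flow, so there is no de Bruijn identity, integration by parts or Grönwall argument. The proof needs no regularity of the law of the learned process.

## 1 Introduction

A diffusion model can repair imperfect training samples by adding noise to them and then running its reverse process. Rodriguez-Munoz et al. (2026) build a training method on this operation. Their main theoretical result (Lemma 4.2 there, "Contraction of KL") concerns the map $f_{t',t}$ that noises from time $t$ to time $t'$ and denoises back. If the target satisfies a log-Sobolev inequality, or has bounded support and $t$ is large enough, then

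$$
\mathrm{KL}(f_{t',t}\#q_t\,\|\,p_t)\le e^{-C_1(t'-t)}\,\mathrm{KL}(q_t\|p_t)+C_2\,\varepsilon . \tag{1}
$$

Here $p_t$ is the noised target, $q_t$ is the noised data law, $\varepsilon$ bounds the mean squared score error, and $C_1,C_2$ do not depend on the dimension.

The proofs of (1) known to us follow two evolving densities, differentiate the divergence between them, and integrate a differential inequality. Yet (1) compares only two endpoints. *Can the contraction be obtained without following the flow?*

We show that it can. We tilt the target and the Gaussian noise so that one squared gradient bounds the entropy cost of the first tilt from above and that of the second from below. Jensen's inequality turns this comparison into the contraction.

## 2 Background and Related Work

**Entropy duality.** For probability measures $\mu,\nu$ and a $\mu$-integrable $\varphi$, Jensen's inequality gives

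$$
\mathbb E_\mu\varphi\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^{\varphi}. \tag{2}
$$

By the Donsker–Varadhan formula, $\mathrm{KL}(\mu\|\nu)$ is the supremum of $\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi$ over bounded continuous $\varphi$ (Dupuis & Ellis, 1997, Lemma 1.4.3).

**Log-Sobolev inequalities.** A probability measure $p$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(c)$ if $\mathbb E_p[F^2\log F^2]\le 2c\,\mathbb E_p|\nabla F|^2$ for all smooth $F$ with $\mathbb E_pF^2=1$. If $\nu=e^\psi p$ is a probability measure with $\psi$ smooth, the choice $F=e^{\psi/2}$ gives

$$
\mathrm{KL}(\nu\|p)\le \tfrac c2\,\mathbb E_\nu|\nabla\psi|^2 . \tag{3}
$$

**Proofs along a flow.** Rodriguez-Munoz et al. adapt the Fokker–Planck calculation of Vempala & Wibisono (2019) to the learned reverse process. Yang & Wibisono (2022) give a related analysis.

The shortest earlier route to (1) that we know combines two results. One is the Girsanov bound on the effect of score error, familiar from S. Chen et al. (2023). The other is that Gaussian noise of variance $h$ contracts KL by the factor $c/(c+h)$ under $\mathrm{LSI}(c)$ (Y. Chen et al., 2022; Klartag & Ordentlich, 2024, Theorem 1.6). The second result carries the difficulty, and it is also proved along a flow. We keep this division and replace that proof.

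**Ideas used here.** Our Gaussian estimate is the reverse log-Sobolev inequality for the heat kernel (Bakry et al., 2014), which we reprove in one line. Andrieu & Power (2026) pair a Poincaré inequality with a reverse one to control variances. Combining (2) with (3) to bound exponential moments goes back to Bobkov & Götze (1999). Our last step is the duality from hypercontractivity to entropy contraction, as in Salez (2026); see also Ahlswede & Gács (1976). Our contribution is the static derivation of the needed hypercontractive estimate, which we have not seen elsewhere.

## 3 Method

**Problem Setting.** Let $p_0,q_0$ be probability measures on $\mathbb R^d$. Write $\gamma_\tau=\mathcal N(0,\tau I)$, $p_\tau=p_0*\gamma_\tau$ and $q_\tau=q_0*\gamma_\tau$, which is the time normalization of the original proof. Fix $0\le t<t'$ and put $h=t'-t$.

The learned score is $\hat s_\tau=\nabla\log p_\tau+\varepsilon_\tau$. Let $(Z_u)_{0\le u\le h}$ be any continuous weak solution of

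$$
dZ_u=\hat s_{t'-u}(Z_u)\,du+dW_u,\qquad Z_0\sim q_{t'},
$$

where $W$ is a Brownian motion. Let $\rho_\tau$ be the law of $Z_{t'-\tau}$, so that $\rho_t=f_{t',t}\#q_t$. As in the original statement, assume $\mathbb E_{\rho_\tau}|\varepsilon_\tau|^2\le\varepsilon$ for $t<\tau\le t'$.

**Construction.** Given a test function $g$, put $w=\log(e^g*\gamma_h)$ and fix an exponent $r$.

- **First tilt.** Draw $X$ from $p_t$ reweighted by $e^{rw}$. By (3), this costs at most $\frac{cr^2}{2}\mathbb E|\nabla w(X)|^2$ in entropy.
- **Second tilt.** Draw $Y$ from $\mathcal N(X,hI)$ reweighted by $e^g$. This moves the mean by $h\nabla w(X)$, so it costs at least $\frac h2\mathbb E|\nabla w(X)|^2$.

Applying (2) to the pair $(X,Y)$ produces a difference of the two costs. The choice $r(r-2)=h/c$ makes that difference nonpositive and yields the contraction factor $2/r$.

**Comparison with earlier proofs.**

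| Ingredient | Original proof | Heat flow and Girsanov | This proof |
|---|---|---|---|
| Time derivative of KL | yes | yes | no |
| Integration by parts on $\mathbb R^d$ | yes | yes | no |
| Uses of the LSI | every $\tau\in[t,t']$ | every $\tau\in[t,t']$ | one, at time $t$ |
| Grönwall argument | yes | yes | no |
| Girsanov bound | no | yes | yes, proved below |

The flow arguments must also justify differentiating the entropy and discarding boundary terms. Our tilts have bounded densities, so neither issue arises.

**Potential limitations.** All our contraction comes from the noising step. The denoising step contracts too, as the flow arguments show, but (1) does not require this and we do not reprove it. The factor $2/r$ is not optimal. Appendix B, which the main proof does not use, improves it to $c/(c+h)$ with the same tilts.

## 4 Theoretical Results

**Setting.** We assume only that $p_t$ satisfies $\mathrm{LSI}(c)$ for some $c>0$. This covers both cases of the original statement.

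- If $p_0$ satisfies $\mathrm{LSI}(C)$, take $c=C+t$. Log-Sobolev constants are subadditive under convolution (Chafaï, 2004), and $\gamma_t$ satisfies $\mathrm{LSI}(t)$ (Gross, 1975).
- If $p_0$ is supported in a ball of radius $R$ and $t>0$, take $c=6(4R^2+t)e^{4R^2/t}$ (H.-B. Chen et al., 2021).

The original proof starts from the same two facts.

**Lemma 4.1 (Noising contracts KL).** *Let $p$ satisfy $\mathrm{LSI}(c)$, let $h>0$, and set $r=1+\sqrt{1+h/c}$. For every probability measure $q$,*

$$
\mathrm{KL}(q*\gamma_h\,\|\,p*\gamma_h)\le \tfrac2r\,\mathrm{KL}(q\|p).
$$

The next lemma is the standard Girsanov bound. It uses no assumption on $p_0$.

**Lemma 4.2 (Cost of the score error).** $\mathrm{KL}(\rho_t\|p_t)\le \mathrm{KL}(q_{t'}\|p_{t'})+h\varepsilon/2$.

**Theorem 4.3 (Refinement contracts KL).** *If $p_t$ satisfies $\mathrm{LSI}(c)$, then*

$$
\mathrm{KL}(f_{t',t}\#q_t\,\|\,p_t)\le e^{-h/(4c+2h)}\,\mathrm{KL}(q_t\|p_t)+\tfrac h2\,\varepsilon .
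$$

The proofs are in Appendix A.

**The constants.** Theorem 4.3 gives (1) with $C_1=1/(1+4c+2h)<1$ and $C_2=h/2$. As in the original proof, the constants depend on the times as well as on $C$ or $R$.

The original statement also asks that $C_2<1$, with $\varepsilon$ *some* upper bound on the score error. For $h<2$ our constant meets this as it stands. For $h\ge2$, take $C_2=1/2$ and the upper bound $h\varepsilon$. Appendix B shows that the dependence on the times is unavoidable, as is enlarging $\varepsilon$ for large $h$. It also shows that the $C_2$ produced by the original proof is never below $h/2$.

## 5 Conclusions and Future Work

The contraction behind dataset refinement follows from comparing the entropy costs of two tilts. Lemma 4.1 uses the Gaussian form of the noise only to bound $|\nabla w|^2$ by the cost of the second tilt. The argument may therefore be useful for corruptions that belong to no semigroup.

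## A Proofs for Section 4

**Lemma A.1 (Lemma 4.1 restated).** *If $p$ satisfies $\mathrm{LSI}(c)$ and $r=1+\sqrt{1+h/c}$, then $\mathrm{KL}(q*\gamma_h\|p*\gamma_h)\le\frac2r\mathrm{KL}(q\|p)$ for all $q$.*

*Proof.* Fix a bounded continuous $g$. Write $N_x=\mathcal N(x,hI)$ and

$$
w(x)=\log\mathbb E_{N_x}e^{g},\qquad L=\log\mathbb E_p e^{rw},\qquad M=\log\mathbb E_{p*\gamma_h}e^{2g}.
$$

The function $w$ is smooth and bounded, with bounded gradient. Draw $X\sim\nu:=e^{rw-L}p$. Given $X=x$, draw $Y\sim\mu_x:=e^{g-w(x)}N_x$. The costs of these tilts are

$$
A:=\mathrm{KL}(\nu\|p)=r\,\mathbb Ew(X)-L,\qquad
B:=\mathbb E\,\mathrm{KL}(\mu_X\|N_X)=\mathbb Eg(Y)-\mathbb Ew(X).
$$

*Step 1: compare the costs.* Differentiating the Gaussian density in $x$ gives $\mathbb E_{\mu_x}[Y-x]=h\nabla w(x)$. So (2), with the test function $y\mapsto\nabla w(x)\cdot(y-x)$, reads $h|\nabla w(x)|^2\le\mathrm{KL}(\mu_x\|N_x)+\frac h2|\nabla w(x)|^2$. Together with (3), this yields

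$$
A\le\frac{cr^2}{2}\,\mathbb E|\nabla w(X)|^2\le\frac{cr^2}{h}\,B. \tag{4}
$$

Since $r(r-2)=h/c$, we obtain $(1-\frac2r)A\le B$.

*Step 2: bound $L$.* The law of $(X,Y)$ has divergence $A+B$ from $p(dx)N_x(dy)$, whose second marginal is $p*\gamma_h$. Hence (2) gives $2\,\mathbb Eg(Y)\le A+B+M$. Substituting $\mathbb Eg(Y)=B+(A+L)/r$,

$$
\tfrac2rL\le M+\big(1-\tfrac2r\big)A-B\le M .
$$

*Step 3: dualize.* By Jensen's inequality, (2) and Step 2,

$$
\mathbb E_{q*\gamma_h}[2g]\le 2\,\mathbb E_q w\le\tfrac2r\big(\mathrm{KL}(q\|p)+L\big)\le\tfrac2r\,\mathrm{KL}(q\|p)+M .
$$

Subtract $M$ and take the supremum over $g$. $\square$

**Lemma A.2 (Lemma 4.2 restated).** $\mathrm{KL}(\rho_t\|p_t)\le\mathrm{KL}(q_{t'}\|p_{t'})+h\varepsilon/2$.

We include a proof by the classical logarithmic transform (Fleming, 1978), which needs neither Novikov's condition nor uniqueness of solutions.

*Proof.* Assume $t>0$. The case $t=0$ follows by letting $t\downarrow0$, because KL is jointly lower semicontinuous under weak convergence. For bounded continuous $\varphi$, set

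$$
U_\tau=\log\big((e^\varphi p_t)*\gamma_{\tau-t}\big)-\log p_\tau,\qquad t\le\tau\le t'.
$$

Then $U$ is bounded and continuous, it is smooth for $\tau>t$, and $U_t=\varphi$. Both logarithms solve $\partial_\tau\ell=\frac12\Delta\ell+\frac12|\nabla\ell|^2$, so

$$
\partial_\tau U=\tfrac12\Delta U+\nabla\log p_\tau\cdot\nabla U+\tfrac12|\nabla U|^2 .
$$

By Itô's formula, with $\tau=t'-u$, the drift of $U_{t'-u}(Z_u)$ is $\varepsilon_\tau\cdot\nabla U-\frac12|\nabla U|^2\le\frac12|\varepsilon_\tau|^2$. Take expectations at localizing stopping times increasing to $h$, and use bounded convergence. Applying (2) afterwards gives

$$
\mathbb E_{\rho_t}\varphi\le\mathbb E_{q_{t'}}U_{t'}+\tfrac{h\varepsilon}2\le\mathrm{KL}(q_{t'}\|p_{t'})+\log\mathbb E_{p_{t'}}e^{U_{t'}}+\tfrac{h\varepsilon}2 .
$$

Since $\mathbb E_{p_{t'}}e^{U_{t'}}=\mathbb E_{p_t}e^\varphi$, the supremum over $\varphi$ gives the claim. $\square$

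*Proof of Theorem 4.3.* Apply Lemma 4.2, then Lemma 4.1 with $p=p_t$ and $q=q_t$. Since $r^2\le4+2h/c$, the contraction factor satisfies

$$
\frac2r=1-\frac{h}{cr^2}\le e^{-h/(4c+2h)} .\qquad\square
$$

## B Additional Results on the Constants

### B.1 The factor $c/(c+h)$

Inequality (4) holds for every $r>0$. Varying the exponents, in the manner of Gross (1975) and Bobkov et al. (2001), recovers the known sharp form of Lemma 4.1.

For $a,b>0$, run the construction with $bg$ in place of $g$ and with $r=a/b$. Put $\Phi(a,b)=L/a$. All integrands are bounded, and differentiation gives $\partial_a\Phi=A/a^2$ and $\partial_b\Phi=B/b^2$. Thus (4) says that $\partial_a\Phi\le\frac ch\,\partial_b\Phi$.

Along the line $a=1+(1-b)h/c$, $0<b\le1$, the function $\Phi$ is therefore nondecreasing in $b$. So it is at most $\Phi(1,1)=\log\mathbb E_{p*\gamma_h}e^g$. As in Step 3,

$$
\mathbb E_{q*\gamma_h}g\le\tfrac1b\,\mathbb E_qw\le\tfrac1a\,\mathrm{KL}(q\|p)+\log\mathbb E_{p*\gamma_h}e^g .
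$$

Let $b\downarrow0$ and take the supremum over $g$. Lemma 4.1, and hence Theorem 4.3, then holds with the factor $c/(c+h)$.

### B.2 Comparison with the original constants

Let $C'$ be a common log-Sobolev constant of the $p_\tau$, $\tau\in[t,t']$. For each $\beta\in(0,1)$, written $1-2\alpha$ there, the original proof gives

$$
C_1=\frac{\beta}{C'},\qquad C_2=\frac{C'\,(1-e^{-\beta h/C'})}{2\beta(1-\beta)} .
$$

Applying B.1 on $n$ equal subintervals gives the factor $(1+h/(nC'))^{-n}$. This tends to $e^{-h/C'}$, which is smaller than $e^{-\beta h/C'}$.

A log-Sobolev constant dominates the variance of each coordinate, so $C'\ge t'\ge h$. With $x=\beta h/C'\le\beta$, we have $1-e^{-x}\ge x(1-x)\ge x(1-\beta)$, and therefore $C_2\ge h/2$. So B.1 and Lemma 4.2 also imply (1) with these explicit constants, for every $\beta$.

### B.3 Dependence on the times

On $\mathbb R$, take $p_0=\mathcal N(0,C)$, $q_0=\mathcal N(m,C)$ and a constant score error $\varepsilon_\tau\equiv\delta$. Put $c=C+t$. The reverse equation is linear, and solving it gives

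$$
\rho_t=\mathcal N\!\Big(\frac{cm}{c+h}+\delta c\log\big(1+\tfrac hc\big),\ c\Big).
$$

For $\delta=0$, the divergence shrinks by exactly $(c/(c+h))^2$. So with $\varepsilon=0$, no fixed $C_1>0$ works for all $h$.

For $m=0$ and $\varepsilon=\delta^2>0$, inequality (1) forces $C_2\ge\frac c2\log^2(1+h/c)$, which exceeds $1$ for large $h$.
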